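\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{A short proof of the convergence and explicit rate of proximal alternating minimization for generalized tensor eigenvalues}
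\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Zhu and Cartis compute extremal generalized tensor eigenvalues by applying proximal alternating minimization (PAM) to a multilinear form on a product of $d$ unit spheres in $\R^n$. Their main theorem states that the iterates converge to a KKT point at the rate $O(k^{-\tau/(1-2\tau)})$, where $1/\tau=d(3d-3)^{dn-1}$. We give a short proof that quotes no {\L}ojasiewicz-type inequality and no abstract convergence theorem. Its key step is a gradient inequality for homogeneous polynomials, obtained by computing one leading coefficient twice, with Euler's identity and with the chain rule. The same proof covers vanishing proximal parameters and gives a better exponent.

\medskip
\noindent\textbf{Keywords} Tensor eigenvalues -- Multilinear optimization -- Proximal alternating minimization -- {\L}ojasiewicz exponent -- Convergence rate.

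\noindent\textbf{Mathematics Subject Classification} 15A18 -- 15A69 -- 90C26
\end{abstract}

\section{Introduction}\label{Sec1}

Eigenvalues of symmetric tensors arise in data analysis, medical imaging and polynomial optimization. The generalized eigenproblem $\A\x^{d-1}=\lambda\B\x^{d-1}$ of Chang, Pearson and Zhang \cite{CPZ} contains the Z-, H- and D-eigenproblems as special cases. When $d$ is even and $\B$ is positive definite, its smallest eigenvalue is the minimum of $\A\x^d/\B\x^d$ on the unit sphere $S\subset\R^n$. Chen, Zhu and Cartis \cite{CZC} treat this ratio by a Dinkelbach-type method and replace each subproblem by
\begin{equation}\label{mop}
\min\; h(\x_1,\dots,\x_d)\quad\text{subject to}\quad \bt=(\x_1,\dots,\x_d)\in\Lambda:=S\times\dots\times S,
\end{equation}
where $h$ is a real $d$-linear form. They solve \eqref{mop} by proximal alternating minimization (PAM). Their main result \cite[Theorems 3--5]{CZC} is that the PAM iterates $\bt^{(k)}$ converge to a KKT point $\bar\bt$ and that, for $d,n\ge2$,
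\begin{equation}\label{target}
\|\bt^{(k)}-\bar\bt\|\le a\,k^{-\tau/(1-2\tau)},\qquad \tau=d^{-1}(3d-3)^{1-dn},
\end{equation}
where $1-\tau$ is a Kurdyka--{\L}ojasiewicz (KL) exponent of \eqref{mop}.

Without proximal terms, PAM is the higher-order power method. Wang and Chu \cite{WC} proved that this method converges for almost every tensor. Uschmajew \cite{U} then gave a short proof for all tensors. It quotes the {\L}ojasiewicz inequality and abstract convergence theorems, and it leaves the exponent unspecified. Later, Hu and Li \cite{HL} obtained an explicit sublinear rate. The proof in \cite{CZC} follows the same line. It rests on the convergence theorem of Attouch, Bolte and Svaiter \cite{ABS}, the rate theorem of Attouch and Bolte \cite{AB}, and the effective {\L}ojasiewicz inequality of D'Acunto and Kurdyka \cite{DK}.

Most of the difficulty lies in the last of these results. Effective inequalities of this kind are proved by studying the points where the gradient is smallest on each level set, using semialgebraic geometry and B\'ezout's theorem \cite{DK,OSS}. More is known under isolatedness assumptions. Gwo\'zdziewicz \cite{G} found a sharper exponent at an isolated real zero. At an isolated complex critical point, Denkowski \cite[Section 2]{D}, following P{\l}oski \cite{P} and Teissier \cite{T}, reads an exponent off the characteristic polynomial of $f$ with respect to the finite map $\nabla f$. These results do not suffice for \eqref{mop}, whose critical points need not be isolated.

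In this paper, we show that for a homogeneous $f$ the characteristic-polynomial argument needs no isolatedness. One replaces $\nabla f(\y)$ by suitable linear combinations of $\y$ and $\nabla f(\y)$, and works at infinity. This has two consequences.
\begin{enumerate}
\item The theorem of \cite{CZC} gets a short proof in which the gradient inequality is proved as well. Only textbook algebra and Puiseux's theorem in one variable are quoted.
\item The proof holds for every multilinear form and all proximal parameters $\gamma_i\ge0$. It also improves the KL exponent, replacing $d(3d-3)^{dn-1}$ by $(d-1)^{dn+2}+1$.
\end{enumerate}

Section \ref{Sec2} fixes notation and states the quoted facts. Section \ref{Sec3} contains the whole proof. Section \ref{Sec4} specializes it to the setting of \cite{CZC} and compares it with earlier arguments, and Section \ref{Sec5} concludes.

\section{Preliminaries}\label{Sec2}

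Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes a positive constant that may change between occurrences. Throughout, $d\ge2$ and $h$ is a real $d$-linear form on $(\R^n)^d$. Its gradient in the $i$th block, $\nabla_ih$, satisfies $\langle\nabla_ih(\bt),\x_i\rangle=h(\bt)$. For $\bt\in\Lambda$, put
\[
G(\bt)=\nabla h(\bt)-h(\bt)\,\bt .
\]
The $i$th block of $G(\bt)$ is the component of $\nabla_ih(\bt)$ orthogonal to $\x_i$. Hence
\begin{equation}\label{res}
\|G(\bt)\|^2=\sum_{i=1}^d\dist\big(\nabla_ih(\bt),\R\x_i\big)^2,
\end{equation}
and $\bt$ is a KKT point of \eqref{mop} exactly when $G(\bt)=\bzero$.

A ring $B$ is \emph{integral} over a subring $A$ if each element of $B$ is a root of a monic polynomial over $A$. It suffices to check this on generators, and the relation is transitive. We use three classical facts.
\begin{itemize}
\item[(F1)] Every complex root of $T^m+a_1T^{m-1}+\dots+a_m$ satisfies $|T|\le2\max_j|a_j|^{1/j}$. (Otherwise the first term exceeds the sum of the others in modulus.)
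\item[(F2)] Let a domain $B$ be integral over a subring $A$. Every homomorphism from $A$ to an algebraically closed field extends to $B$. If $A$ is a polynomial ring over $\CC$, then the monic minimal polynomial of any $b\in B$ over the fraction field of $A$ has its coefficients in $A$ \cite[Chapter VII, \S\S1, 3]{L}.
\item[(F3)] (Puiseux) The series $\sum_{j\le J}c_js^{j/q}$, with $J\in\mathbb Z$, $q\in\{1,2,\dots\}$ and $c_j\in\CC$, that converge for all large $s>0$ form an algebraically closed field $K$ \cite[Chapter 7]{F}. They are convergent Laurent series in $s^{-1/q}$, so they may be differentiated term by term.
\end{itemize}

\section{PAM for Multilinear Problems on Spheres}\label{Sec3}

We first describe the algorithm and estimate one sweep. We then prove the gradient inequality, and finally combine the two.

\subsection{The PAM Algorithm and Its Descent Property}

\begin{algorithm}[!htbp]
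\caption{PAM for \eqref{mop}, after \cite[Algorithm 2]{CZC}, without the stopping test.}\label{pam}
\begin{algorithmic}[1]
\STATE Fix $\bt^{(0)}\in\Lambda$ and $\gamma_1,\dots,\gamma_d\ge0$.
\STATE For $k=0,1,2,\dots$, and for $i=1,\dots,d$ in turn, choose
\[
\x_i^{(k+1)}\in\argmin_{\bw\in S}\;h\big(\x_1^{(k+1)},\dots,\x_{i-1}^{(k+1)},\bw,\x_{i+1}^{(k)},\dots,\x_d^{(k)}\big)+\frac{\gamma_i}{2}\|\bw-\x_i^{(k)}\|^2 .
\]
If $\gamma_i=0$ and this objective vanishes identically, keep $\x_i^{(k+1)}=\x_i^{(k)}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Keeping the block in the degenerate case follows \cite[Remark 3]{CZC}. Some such rule is necessary: if $h=0$ and all $\gamma_i=0$, every sequence in $\Lambda$ would otherwise be admissible.
\end{remark}

\begin{proposition}\label{descent}
Let $\{\bt^{(k)}\}$ be generated by Algorithm \ref{pam}, and put $\delta_k=\|\bt^{(k+1)}-\bt^{(k)}\|$. Then $h(\bt^{(k)})$ is nonincreasing, and there is $C>0$ such that, for all large $k$,
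\[
\delta_k^2\le C\big(h(\bt^{(k)})-h(\bt^{(k+1)})\big),\qquad \|G(\bt^{(k)})\|\le C\delta_k .
\]
\end{proposition}

\begin{proof}
Let $\bu,\bu^+\in\Lambda$ be the points just before and just after block $i$ changes from $\x=\x_i^{(k)}$ to $\x^+=\x_i^{(k+1)}$. Put $\bg=\nabla_ih(\bu)$ and $r=\|\gamma_i\x-\bg\|$. On $S$, the objective of this update equals $\gamma_i-\langle\gamma_i\x-\bg,\bw\rangle$. Therefore, whether or not $r=0$,
\begin{equation}\label{update}
\bg=\gamma_i\x-r\x^+ .
\end{equation}
Taking the inner product with $\x-\x^+$ gives
\begin{equation}\label{drop}
h(\bu)-h(\bu^+)=\frac{\gamma_i+r}{2}\,\|\x^+-\x\|^2 .
\end{equation}
So no update increases $h$. If $\gamma_i=0$, then $r=-h(\bu^+)$ by \eqref{update}, and thus $r$ is nondecreasing in $k$. In that case either $r$ is eventually bounded away from zero, or $r=0$ for all $k$ and block $i$ never moves. Summing \eqref{drop} over $i$ now proves the first inequality.

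By \eqref{update}, $\dist(\bg,\R\x)\le r\|\x^+-\x\|\le C\delta_k$. Moreover, $\|\nabla_ih(\bt^{(k)})-\bg\|\le C\|\bt^{(k)}-\bu\|\le C\delta_k$, because $\nabla h$ is Lipschitz on $\Lambda$. The second inequality follows from \eqref{res}.
\end{proof}

\subsection{A Gradient Inequality and the KL Exponent}

By Euler's identity, a homogeneous polynomial $f$ grows at most quadratically in $(\y,\nabla f(\y))$. We show that for $d\ge3$ the growth is strictly slower. The resulting gap in the exponent, after rescaling, is the gradient inequality.

\begin{lemma}[Gradient inequality]\label{key}
Let $f$ be a real homogeneous polynomial of degree $d\ge2$ in $N$ variables, and put $D=(d-1)^{N+1}$. On each bounded subset of $\R^N$,
\[
|f(\y)|\le C\,\|\nabla f(\y)\|^{1+1/D}.
\]
\end{lemma}

\begin{proof}
If $d=2$, then $D=1$, and the claim is clear once $f$ is diagonalized orthogonally. Let $d\ge3$. In Steps 1--3 the variable $\y$ is complex.

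\smallskip
\emph{Step 1: Noether normalization.} Start with the list $p_1,\dots,p_M$ of the $M=2N$ polynomials $y_i$ and $\partial_if$. As long as $M>N$, the list satisfies a nonzero polynomial relation, say of total degree $q$. After an invertible linear change of the list, $p_M^q$ occurs in this relation, which then reads
\[
p_M^q+\sum_{j=1}^q b_j(p_1,\dots,p_{M-1})\,p_M^{q-j}=0,\qquad \deg b_j\le j .
\]
So $p_M$ is integral over $\CC[p_1,\dots,p_{M-1}]$, and $|p_M|\le C(1+|p_1|+\dots+|p_{M-1}|)$ by (F1). Discard $p_M$ and repeat. We end with polynomials $\bv=(v_1,\dots,v_N)$, each a linear combination of the $y_i$ and $\partial_if$, such that $\CC[\y]$ is integral over $\CC[\bv]$ and
\begin{equation}\label{growth}
\|\y\|+\|\nabla f(\y)\|\le C\big(1+\|\bv(\y)\|\big),\qquad \y\in\CC^N .
\end{equation}
The $v_i$ are algebraically independent, since $\CC(\y)$ has transcendence degree $N$.

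\smallskip
\emph{Step 2: The minimal equation of $f$.} By (F2), the minimal polynomial of $f$ over $\CC(\bv)$ is
\[
P(T,\bv)=T^m+a_1(\bv)T^{m-1}+\dots+a_m(\bv)
\]
with polynomials $a_j$. The products $f^j\bv^{\beta}$ with $0\le j<m$ and $|\beta|\le k$ are linearly independent over $\CC$, and have degree at most $dm+(d-1)k$ in $\y$. Hence $m\binom{k+N}{N}\le\binom{dm+(d-1)k+N}{N}$. Letting $k\to\infty$ gives $m\le(d-1)^N$.

\smallskip
\emph{Step 3: We have $\deg a_j\le2j-1$.} Fix $\bc\in\CC^N$ and a root $\rho\in K$ of $P(T,s\bc)$. Since $\CC[\bv,f]\cong\CC[\bv][T]/(P)$, the assignments $\bv\mapsto s\bc$ and $f\mapsto\rho$ define a $\CC$-algebra homomorphism into $K$. By (F2) and (F3), it extends to $\CC[\y]$. The images of the variables form a curve $\y(s)\in K^N$ with $\bv(\y(s))=s\bc$ and $f(\y(s))=\rho(s)$.

By \eqref{growth}, the series $\y(s)$ and $\nabla f(\y(s))$ are $O(s)$ as $s\to\infty$, so they contain no power of $s$ above the first. Thus, for some $\bm\xi,\bm\zeta\in\CC^N$,
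\[
\y(s)=s\bm\xi+o(s),\qquad \y'(s)=\bm\xi+o(1),\qquad \nabla f(\y(s))=s\bm\zeta+o(s).
\]
Put $\kappa=\bm\xi^\top\bm\zeta$. Euler's identity and the chain rule give, respectively,
\[
\rho(s)=\frac1d\,\y(s)^\top\nabla f(\y(s))=\frac{\kappa}{d}\,s^2+o(s^2),
\qquad
\rho'(s)=\y'(s)^\top\nabla f(\y(s))=\kappa s+o(s).
\]
Integrating the second relation shows that $\kappa/d=\kappa/2$. As $d\ne2$, we get $\kappa=0$.

So all $m$ roots of $P(T,s\bc)$ are $o(s^2)$, and Vi\`ete's formulas give $a_j(s\bc)=o(s^{2j})$. Since $\bc$ is arbitrary, $\deg a_j\le2j-1$.

\smallskip
\emph{Step 4: Rescaling.} Applying (F1) and Step 3 to $P(f,\bv)=0$, we obtain
\begin{equation}\label{subquad}
|f(\y)|\le C\big(1+\|\bv(\y)\|\big)^{2-1/m}\le C\big(1+\|\y\|+\|\nabla f(\y)\|\big)^{2-1/m}.
\end{equation}
Now let $\y$ lie in the given bounded set. The claim is trivial where $\|\nabla f(\y)\|\ge1$. Otherwise, take $\varepsilon$ with $\|\nabla f(\y)\|<\varepsilon\le1$, and put $s=\varepsilon^{-1/(d-2)}\ge1$. Then $\|s\y\|\le Cs$ and $\|\nabla f(s\y)\|\le s^{d-1}\varepsilon=s$. Using \eqref{subquad} at $s\y$, together with $(d-2)m\le D$, we find
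\[
|f(\y)|=s^{-d}|f(s\y)|\le Cs^{2-d-1/m}=C\varepsilon^{1+\frac1{(d-2)m}}\le C\varepsilon^{1+1/D}.
\]
Let $\varepsilon$ decrease to $\|\nabla f(\y)\|$.
\end{proof}

To pass to the spheres, we apply Lemma \ref{key} to a homogenized Lagrangian. Set
\[
\tau_0=\frac{1}{(d-1)^{dn+2}+1}.
\]

\begin{theorem}[KL exponent]\label{kl}
Let $\ell\in\R$ and $0<\tau\le\tau_0$. There are $C,\eta>0$ such that
\[
|h(\bt)-\ell|^{1-\tau}\le C\,\|G(\bt)\|\qquad\text{for all }\bt\in\Lambda\text{ with }|h(\bt)-\ell|\le\eta .
\]
\end{theorem}

\begin{proof}
The polynomial
\[
f(\bt,z)=h(\bt)-\frac{\ell}{2}\,z^{d-2}\|\bt\|^2+\frac{(d-2)\ell}{2}\,z^d
\]
is homogeneous of degree $d$ in $N=dn+1$ variables. Let $\bt\in\Lambda$ and $e=h(\bt)-\ell$. Since $\|\bt\|^2=d$, we have $f(\bt,1)=e$ and $\nabla f(\bt,1)=(G(\bt)+e\bt,\,0)$. For $|e|\le1$, Lemma \ref{key} therefore gives
\[
|e|^{1-\tau}\le|e|^{1-\tau_0}\le C\|G(\bt)\|+C|e| .
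\]
When $|e|$ is small enough, the last term is at most half of the left-hand side.
\end{proof}

\subsection{Global Convergence and Rate}

Theorem \ref{kl} holds on a whole band of values of $h$. So there is no need to select a cluster point or to show that the iterates stay near it.

\begin{theorem}[Global convergence and rate]\label{main}
Every sequence $\{\bt^{(k)}\}$ generated by Algorithm \ref{pam} has finite length and converges to a KKT point $\bar\bt$ of \eqref{mop}. For each $\tau\in(0,1/2)$ with $\tau\le\tau_0$, there is $a>0$ such that
\[
\|\bt^{(k)}-\bar\bt\|\le a\,k^{-\tau/(1-2\tau)}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

\begin{proof}
The values $h(\bt^{(k)})$ are bounded and nonincreasing. Let $\ell$ be their limit, and put $e_k=h(\bt^{(k)})-\ell\ge0$. By Proposition \ref{descent} and Theorem \ref{kl}, there is $k_0$ such that
\begin{equation}\label{two}
\delta_k^2\le C(e_k-e_{k+1}),\qquad e_k^{1-\tau}\le C\delta_k\qquad(k\ge k_0).
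\end{equation}
If some $e_k$ vanishes, the sequence is eventually constant, and its convergence and rate are trivial. Otherwise, divide the first inequality of \eqref{two} by $\delta_k$ and by $\delta_k^2$, and use the second:
\[
\delta_k\le C\,\frac{e_k-e_{k+1}}{e_k^{1-\tau}}\le C\int_{e_{k+1}}^{e_k}\frac{\mathrm ds}{s^{1-\tau}},
\qquad
1\le C\,\frac{e_k-e_{k+1}}{e_k^{2-2\tau}}\le C\int_{e_{k+1}}^{e_k}\frac{\mathrm ds}{s^{2-2\tau}} .
\]
Summing the first estimate from $k$ to $\infty$, and the second from $k_0$ to $k-1$, gives
\[
\sum_{j\ge k}\delta_j\le Ce_k^{\tau},\qquad k-k_0\le Ce_k^{-(1-2\tau)} .
\]
So the sequence has finite length, and its limit $\bar\bt\in\Lambda$ satisfies
\[
\|\bt^{(k)}-\bar\bt\|\le Ce_k^\tau\le C(k-k_0)^{-\tau/(1-2\tau)}\qquad(k>k_0).
\]
Enlarging the constant gives the stated bound for all $k\ge1$. In both cases $\|G(\bt^{(k)})\|\le C\delta_k\to0$, and hence $G(\bar\bt)=\bzero$.
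\end{proof}

\section{Application to the Dinkelbach-Type Subproblem}\label{Sec4}

In \cite{CZC}, the order $d$ is even, $\theta$ is the Dinkelbach parameter, $\alpha$ is a shift, and PAM is applied to the $d$-linear form
\[
h_\alpha(\bt)=\langle\A-\theta\B,\;\x_1\circ\dots\circ\x_d\rangle-\alpha\langle\x_1,\x_2\rangle\cdots\langle\x_{d-1},\x_d\rangle ,
\]
where $\circ$ is the outer product. Let $\iota_\Lambda$ equal $0$ on $\Lambda$ and $+\infty$ elsewhere.

\begin{corollary}[{\cite[Theorems 3--5]{CZC}}]\label{cor}
For any $\theta,\alpha\in\R$ and any $\gamma_i\ge0$, the PAM iterates for $h=h_\alpha$ converge to a KKT point of \eqref{mop}. If $d,n\ge2$, then \eqref{target} holds, and $\varphi=h_\alpha+\iota_\Lambda$ has the KL property with exponent $1-d^{-1}(3d-3)^{1-dn}$ at every point of $\Lambda$.
\end{corollary}

\begin{proof}
Convergence is part of Theorem \ref{main}. For $d,n\ge2$ we have $3^{dn-1}\ge9^{d-1}>(d-1)^2$. So the integer $d(3d-3)^{dn-1}$ exceeds $(d-1)^{dn+2}$, and it also exceeds $2$. The number $\tau$ in \eqref{target} therefore satisfies $\tau\le\tau_0$ and $\tau<1/2$, and Theorem \ref{main} gives \eqref{target}.

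For $\bt\in\Lambda$, the subdifferential $\partial\varphi(\bt)$ is $\nabla h(\bt)$ plus the normal space $\R\x_1\times\dots\times\R\x_d$. Thus $\dist(\bzero,\partial\varphi(\bt))=\|G(\bt)\|$ by \eqref{res}. The KL inequality at $\bt^*\in\Lambda$ is then Theorem \ref{kl} with $\ell=h(\bt^*)$.
\end{proof}

\begin{remark}[Comparison]
The table lists the ingredients of the proof in \cite{CZC} and what replaces them. The main saving is in the first row: Lemma \ref{key} uses no semialgebraic geometry, no curve selection, no B\'ezout theorem and no prior {\L}ojasiewicz inequality.
\begin{center}
\small
\begin{tabular}{|p{0.47\textwidth}|p{0.39\textwidth}|}
\hline
\textbf{In \cite{CZC}} & \textbf{Here}\\
\hline
Effective {\L}ojasiewicz inequality, quoted from \cite{DK} & Lemma \ref{key}, proved in full\\
\hline
Subsequential convergence and relative error bound & The identity \eqref{update}\\
\hline
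Nonsmooth reformulation and local KL estimate & One substitution into Lemma \ref{key}\\
\hline
Convergence and rate theorems, quoted from \cite{ABS,AB} & Two telescoping sums\\
\hline
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[Sources of the ideas]
Estimates like those of Proposition \ref{descent} are standard, and the use of monotonicity when $\gamma_i=0$ parallels \cite{U}. The telescoping in Theorem \ref{main} is the usual discrete form of {\L}ojasiewicz's length argument \cite{AMA,AB,FGP}. A Lagrangian is also used in \cite{CZC,HL}; here its multiplier is a constant, which keeps its degree equal to $d$.

In Lemma \ref{key}, Steps 1 and 2 are the classical linear Noether normalization and a Perron-type dimension count. Jelonek \cite{J} combines similar tools for the effective Nullstellensatz. Bounding a function through the coefficients of its characteristic polynomial is P{\l}oski's method \cite{P}. The closest argument we know is \cite[Proposition 2.3]{D}, which estimates those coefficients by the chain rule along Puiseux arcs, at an isolated critical point. What we add is to normalize the graph of $\nabla f$ and to compare the chain rule with Euler's identity at infinity. This is what removes the isolatedness assumption.
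\end{remark}

\section{Conclusions}\label{Sec5}

We have derived the global convergence, the KL exponent and the explicit rate of PAM from the update formula \eqref{update} and one lemma on homogeneous polynomials. Neither the symmetry of the tensors nor the size of the shift plays any role. The number $1/\tau_0$ is smaller than its counterpart in \cite{CZC}, but for $d\ge3$ it is still exponential in $dn$, and we do not claim that it is optimal. It would be interesting to determine the worst-case exponent for multilinear forms on products of spheres.

\end{document}
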